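# The Edge-Weighted Clique Problem: tight linear programming bounds and the limits of branch-and-cut on random instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the edges of the complete graph $K_n$ carry independent weights with a common bounded, nonconstant distribution of nonnegative mean, and let $2\le b\le n/2$. We ask how well linear programming can bound the weight of the heaviest clique on at most $b$ nodes. For $n^{16}\le N\le (n/b)^{16b}$, we prove that the bound from the best relaxation with $N$ inequalities, in any number of variables, exceeds the average weight of a $b$-clique by
$$\Theta\Big(b^2\min\Big\{1,\frac{\ln(n/b)}{\sqrt{\ln N}}\Big\}\Big)$$
with high probability. The lower bound holds even if the relaxation is chosen after the weights are seen, from a fixed list of $e^{\gamma n^2}$ candidates. For $b$ proportional to $n$, the optimal order is attained with cut inequalities. If $b\ge C\ln n$ and $N\le (n/b)^{\gamma b}$, an integrality gap of this order survives every enumeration with fewer than $(n/b)^{b/16}$ leaves that branches only on single variables, or only on arbitrary disjunctions in the node variables. The positive constants $\gamma$ and $C$ depend only on the distribution.

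**Key Words:** Edge-Weighted Cliques, Extended Formulations, Random Instances, Branch-and-Cut, Boolean Quadric Polytope

## 1 Introduction

An instance of the Maximum Edge-Weighted Clique Problem (MEWCP) consists of the complete graph $K_n=(V,E)$, a weight $c_e$ for each edge, and an integer $b$. The goal is to select at most $b$ nodes so that the edges joining them have the largest total weight.

Cutting-plane methods for the MEWCP were tried in [6] with edge variables alone, and with more success in [17] with node variables added. Macambira and de Souza [14] generalized the clique and cut inequalities of Padberg [16], as well as the tree inequalities. They solved random instances with $n\le48$ and $b=\lfloor n/2\rfloor$ without branching. Their experiments suggest three questions. How good can the bounds remain as the instances grow? How should the effort be divided between cutting and branching? Are the tree inequalities of any use?

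Lower bounds on extended formulations are the natural tool for the first question. Exact formulations of the Boolean Quadric Polytope have exponential size [8, 10], and bounds with a cardinality parameter appear in [9]. Approximate formulations are treated in [4, 11, 12, 18], and mixed-integer ones in [3]. These results concern worst-case objectives.

For random objectives, [1] deals with the stable set problem and [2] with the refutation of constraint satisfaction problems. The work closest to ours is that of Fawzi [7]. He shows that a polytope containing the positive semidefinite matrices of order $n$ and trace one, with at most twice their Gaussian width, has extension complexity $\exp(\Omega(n^{1/3}))$.

In this paper we answer the first question up to a constant factor. We assume independent, identically distributed, bounded and nonconstant weights of nonnegative mean, and $2\le b\le n/2$. We determine the order of the best bound for every size from $n^{16}$ to $(n/b)^{16b}$. For $b=\lfloor n/2\rfloor$, approximating the excess of the optimum over the average within a constant factor takes $\exp(\Omega(n))$ inequalities. For this $b$, cut inequalities are as efficient as any other formulation, up to a constant factor in the bound.

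A cutting-plane algorithm selects its inequalities by looking at the instance, whereas an extended formulation is fixed in advance. Our lower bound fails with probability only $\exp(-\Omega(n^2))$, so it still holds when the formulation depends on a small constant times $n^2$ bits of information about the weights.

The same estimate lets us address the second question. Let $b$ be at least a large multiple of $\ln n$, and let the formulation and the enumeration tree both be smaller than a small power of $\binom nb$. Then branching on single variables does not reduce the order of the gap, and neither does branching on arbitrary disjunctions in the node variables. As for the third question, we show that for $b=\lfloor n/2\rfloor$ all tree inequalities together remove only an $O(1/n)$ fraction of the excess of the bound over the average, on every instance.

Three ideas in the lower bound have been used before. Local distributions are built from signs of Gaussian vectors in [5]. Slack functions are compared with nonnegative functions of few variables in [4, 12]. Noise is applied to slack functions in [7, 11, 18]. We combine these ideas through an exact decomposition, Lemma 3.1, whose constants do not depend on the number of variables.

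Section 2 describes the model and the standard results that we use. Section 3 constructs a random linear functional which is almost nonnegative on nonnegative functions. Section 4 derives the lower bound from it and gives the matching formulations. Section 5 is devoted to tree inequalities and branching.

## 2 Linear Formulations and Random Instances for MEWCP

A clique with node set $U$ is encoded by $x_i=1$ for $i\in U$, $x_i=0$ otherwise, and $y_{ij}=x_ix_j$. The polytope $\mathcal P_C(b)$ is the convex hull of these vectors for $|U|\le b$. We write $x(S)$ for the sum of $x$ over $S$, $y(S)$ and $c(S)$ for sums over the edges inside $S$, and $y(S:T)$ for the sum over the edges between $S$ and $T$.

The *basic formulation* is the linear relaxation of the model in [14, 17], with the cardinality constraint (IV) included:

$$
\begin{array}{llr}
0\le y_{ij}\le x_i\le 1 & \forall\, i\ne j & \text{(I)}\\
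x_i+x_j-y_{ij}\le 1 & \forall\, i\ne j & \text{(II)}\\
\sum_{j\ne i}y_{ij}\le (b-1)x_i & \forall\, i & \text{(III)}\\
x(V)\le b. & & \text{(IV)}
\end{array}
$$

For disjoint $S,T\subseteq V$ and integers $\alpha=\beta+1$, the **$(\alpha,\beta)$-inequality** of [14] is the valid inequality
$$y(S:T)-y(S)-y(T)-\alpha x(S)+\beta x(T)\le \alpha\beta/2. \tag{1}$$
The case $\beta=0$ is the **cut inequality**. For a tree $T=(W,H)$, let
$$\omega_T(x,y)=\sum_{e\in H}y_e-\sum_{i\in W}(\deg_T i-1)x_i .$$
The **tree inequality** is $\omega_T\le0$ for a tree with $b$ edges. The **block-tree inequalities** of [14] are valid inequalities of the form $\sum_k\omega_{T_k}\le 0$.

A *formulation of size $N$* is a polyhedron $Q\supseteq\mathcal P_C(b)$ which is the projection of the solution set of $N$ linear inequalities and any number of equations. Any number of additional variables may be used. We set
$$\mathrm{LP}(Q)=\sup\{c\cdot y:(x,y)\in Q\}.$$
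The optimal value of the instance is $\mathrm{OPT}$, and $\mathrm{AVG}$ is the average of $c(U)$ over all sets with $|U|=b$.

Throughout, $2\le b\le n/2$, which implies $(n/b)^b\ge n$. The weights are independent copies of a nonconstant random variable with values in $[-1,1]$ and mean $\mu\ge0$. For $N\ge2$ we put
$$\Delta=b^2\min\Big\{1,\frac{\ln(n/b)}{\sqrt{\ln N}}\Big\},\qquad \Gamma=2b^{3/2}\sqrt{\ln(n/b)}.$$

Norms are Euclidean for vectors and spectral for matrices. We write $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$. A cube $\{\pm1\}^B$ carries the uniform measure, and a function on it has the expansion $f(\xi)=\sum_{S\subseteq B}\hat f(S)\xi^S$, where $\xi^S=\prod_{p\in S}\xi_p$.

The next three propositions are standard.

**Proposition 2.1** (Hoeffding; see [21]) *If $X_1,X_2,\dots$ are independent, have mean zero, and each lies in an interval of length 2, then for $t>0$*
$$\Pr\Big[\sum a_iX_i\ge t\Big]\le\exp\Big(-\frac{t^2}{2\sum a_i^2}\Big).$$

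Let $X$ be a symmetric $k\times k$ matrix with zero diagonal and such variables above the diagonal. The unit sphere has a $\frac14$-net with at most $9^k$ points, and $\|X\|\le2\max|v^{\top}Xv|$ over this net [21, Chapter 4]. Hence
$$\Pr[\|X\|>t]\le 2\cdot9^k e^{-t^2/16}. \tag{2}$$

**Proposition 2.2** (Talagrand; see [20, Theorem 2.1.13]) *There are absolute constants $a,C_0>0$ with the following property. If $X$ has independent coordinates in $[-1,1]$ and $H$ is convex and $L$-Lipschitz, then $\Pr[|H(X)-\mathbb EH(X)|\ge tL]\le C_0e^{-at^2}$ for all $t>0$.*

**Proposition 2.3** (Hypercontractivity; see [15, Chapter 9]) *For $0<\tau\le1$ and every function $f$ on a cube,*
$$\sum_S\tau^{|S|}\hat f(S)^2\le\big(\mathbb E|f|^{1+\tau}\big)^{2/(1+\tau)}.$$

We also use Sheppard's formula [15]: the signs of two jointly Gaussian standard variables with correlation $t$ have correlation $\frac2\pi\arcsin t$.

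The last result of this section locates the optimum.

**Lemma 2.1** *With probability at least $1-2/n$, every set $U$ with $|U|\le b$ satisfies $\big|c(U)-\mu\binom{|U|}2\big|\le\Gamma$. In that case $\mathrm{OPT}$ and $\mathrm{AVG}$ are both within $\Gamma$ of $\mu\binom b2$.*

**Proof:** There are at most $(en/b)^b\le(n/b)^{3b}$ sets. By Proposition 2.1, each violates the bound with probability at most $2e^{-\Gamma^2/b^2}=2(n/b)^{-4b}$. The second assertion follows because $\mu\ge0$. □

## 3 An Almost Positive Functional

We shall find fractional points of a formulation as affine combinations of lifted cliques. Some coefficients will be negative, so we must control the effect of the combination on the slack of each inequality. The tool for this is the following decomposition. From now on $\rho=1/9$.

**Lemma 3.1** *For every finite set $B$ there is a finite list of sets $I_j\subseteq B$ and polynomials $P_j(t)=\prod_{p\in I_j}(1\pm t_p)$ with the following property. To each nonnegative function $f$ on $\{\pm1\}^B$ one can attach nonnegative numbers $f'_j$ and $f''_j$ such that*
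$$\sum_j4^{|I_j|}(f'_j)^2=\sum_j4^{|I_j|}(f''_j)^2=\mathbb Ef^2 \tag{3}$$
*and, for all nonnegative $f$ and $g$,*
$$\sum_S\rho^{|S|}\hat f(S)\hat g(S)\,t^S=\sum_jf'_j\,g''_j\,P_j(t). \tag{4}$$

**Proof:** We use induction on $|B|$. If $B=\emptyset$, then $f$ is a number and we take a single term with $f'=f''=f$.

In general, the left side of (4) equals
$$\mathbb E_{\xi,s}\Big[f(\xi)g(s)\prod_{p\in B}(1+\rho t_p\xi_ps_p)\Big].$$
Fix $p\in B$, and write $f=f_0+\xi_pf_1$ and $g=g_0+s_pg_1$, where $f_0,f_1,g_0,g_1$ do not involve coordinate $p$. Averaging $fg(1+\rho t_p\xi_ps_p)$ over $\xi_p$ and $s_p$ gives
$$
\begin{aligned}
f_0g_0+\tfrac19t_pf_1g_1={}&\sum_{\epsilon=\pm1}\frac{f_0+\epsilon|f_1|/3}{\sqrt2}\cdot\frac{g_0-\epsilon|g_1|/3}{\sqrt2}\\
&+\sum_{\sigma,\tau=\pm1}\frac{(\sigma f_1)_+}{3}\cdot\frac{(\tau g_1)_+}{3}\,(1+\sigma\tau t_p).
\end{aligned}
$$
Indeed, the first sum is $f_0g_0-\frac19|f_1||g_1|$ and the second is $\frac19(|f_1||g_1|+t_pf_1g_1)$.

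Each of the six terms has one factor determined by $f$ and one determined by $g$. These factors are nonnegative, because $|f_1|\le f_0$ and $|g_1|\le g_0$. Apply the induction hypothesis to each of the six pairs. For the last four, add $p$ to the sets $I_j$ and multiply the polynomials by $1+\sigma\tau t_p$. This gives (4).

For (3), note that
$$\sum_{\epsilon}\frac{(f_0+\epsilon|f_1|/3)^2}{2}+4\sum_{\sigma,\tau}\frac{(\sigma f_1)_+^2}{9}=f_0^2+\frac{f_1^2}9+\frac{8f_1^2}9 ,$$
whose mean is $\mathbb Ef^2$. The computation for the second factors is the same. □

Now let $B$ be a set of *bits*, partitioned into *classes*, and let $0<\theta\le\frac12$. Let $M$ be a random symmetric matrix indexed by $B$. Its entry is zero for two bits of the same class, and its remaining entries above the diagonal are independent uniform signs.

Call $S\subseteq B$ *good* if the principal submatrix $M_S$ satisfies $\|\theta M_S\|\le1$, and *bad* otherwise. For good $S$, let $\zeta$ be a centered Gaussian vector with covariance $\mathrm{Id}+\theta M_S$, and put
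$$m_S=\mathbb E_\zeta\prod_{p\in S}\operatorname{sgn}\zeta_p .$$
For bad $S$ put $m_S=0$. In particular $m_\emptyset=1$ and $|m_S|\le1$. Our functional is
$$\Lambda_Mf=\sum_{S\subseteq B}\rho^{|S|}\hat f(S)\,m_S .$$

The definition has three immediate consequences.

* **(a)** Subsets of a good set $I$ are good, and the numbers $m_S$ with $S\subseteq I$ are the moments of one probability distribution on $\{\pm1\}^I$.
* **(b)** If $S\ne\emptyset$ lies in one class, then $m_S=0$. Hence $\Lambda_Mf=\mathbb Ef$ when $f$ depends on a single class.
* **(c)** For $s\in\{\pm1\}^B$, the matrix $M^s=(s_ps_{p'}M_{pp'})$ has the same distribution as $M$, and $m_S(M^s)=s^Sm_S(M)$. Hence $\mathbb E_M[m_Sm_{S'}]=0$ for $S\ne S'$.

**Proposition 3.1** *For every fixed nonnegative function $f$,*
$$\mathbb E_M\big[(\Lambda_Mf)_-^2\big]\le2e^{-1/(32\theta^2)}\,\mathbb Ef^2 .$$

**Proof:** Fix $M$ and define $g(s)=(\Lambda_{M^s}f)_-$. Let $L$ be the linear map that sends $t^S$ to $m_S(M)$. By (c) and (4),
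$$-\mathbb Eg^2=\mathbb E_s[g(s)\Lambda_{M^s}f]=\sum_S\rho^{|S|}\hat f(S)\hat g(S)m_S=\sum_jf'_jg''_jL(P_j).$$
If $I_j$ is good, then $L(P_j)\ge0$ by (a). In all cases $L(P_j)\ge-2^{|I_j|}$. The Cauchy–Schwarz inequality and (3) give
$$\mathbb Eg^2\le\sum_{j:\,I_j\text{ bad}}f'_j\,2^{|I_j|}g''_j\le\Big(\sum_{j:\,I_j\text{ bad}}(f'_j)^2\Big)^{1/2}(\mathbb Eg^2)^{1/2}.$$
Thus $\mathbb Eg^2\le\sum_{j:\,I_j\text{ bad}}(f'_j)^2$.

We now average over $M$. By (c), the left side becomes $\mathbb E_M[(\Lambda_Mf)_-^2]$. The numbers $f'_j$ and the sets $I_j$ do not depend on $M$. By (2) and the inequality $\min\{1,a\}\le\sqrt a$,
$$\Pr[I_j\text{ is bad}]\le2\cdot4^{|I_j|}e^{-1/(32\theta^2)}.$$
The result follows from (3). □

We also need to know that $\Lambda_Mf$ stays close to $\mathbb Ef$ in relative terms, even when $\mathbb Ef$ is small.

**Lemma 3.2** *If $|S|=k\ge1$, then $m_S^2\le(4\theta k)^k$.*

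**Proof:** Put $\epsilon=\theta k$. We may assume $\epsilon\le\frac14$, since $|m_S|\le1$. As $\|\theta M_S\|\le\epsilon$, we can write $\zeta=\sqrt{1-\epsilon}\,\zeta'+h$. Here $\zeta'$ is standard Gaussian, and $h$ is an independent Gaussian vector with covariance $\epsilon\,\mathrm{Id}+\theta M_S\preceq2\epsilon\,\mathrm{Id}$.

Given $h$, the signs of $\zeta$ are independent. The mean of the $p$-th sign has absolute value at most $|h_p|\sqrt{2/(\pi(1-\epsilon))}\le|h_p|$. By the inequality of arithmetic and geometric means, and the formula for the moments of a chi-square variable,
$$m_S^2\le\mathbb E\prod_p h_p^2\le\mathbb E\Big(\frac{\|h\|^2}k\Big)^k\le\Big(\frac{2\epsilon}k\Big)^kk(k+2)\cdots(3k-2)\le(4\epsilon)^k .$$
□

**Proposition 3.2** *Let $\ell$ be a positive integer with $\delta=\theta\ell\le\frac12$. If $0\le f\le1$ and $\bar f=\mathbb Ef\ge4^{-\ell}$, then*
$$\mathbb E_M(\Lambda_Mf-\bar f)^2\le3\delta^2\bar f^{\,2}.$$

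**Proof:** Let $W_k=\sum_{|S|=k}\hat f(S)^2$. By (b), (c) and Lemma 3.2, the left side is at most
$$\sum_{k\ge2}81^{-k}\,W_k\min\{1,4\theta k\}^k .$$

For $k\le\ell$, Proposition 2.3 with $\tau=k/\ell$ gives
$$W_k\le\tau^{-k}\bar f^{\,2-2\tau}\le(16\ell/k)^k\bar f^{\,2}.$$
The $k$-th term is then at most $\delta^k\bar f^{\,2}$, and these terms add up to at most $2\delta^2\bar f^{\,2}$.

For $k>\ell$ we have $W_k\le\bar f\le4^k\bar f^{\,2}$. These terms add up to at most
$$16\theta^2\bar f^{\,2}\sum_{k\ge2}k^2(4/81)^k\le\delta^2\bar f^{\,2}.$$
□

## 4 The Strength of Linear Formulations

We first prove the lower bound, in a local form that will also serve for branching. We then describe formulations that attain it.

### 4.1 The Lower Bound

A *frame* with parameters $r,q\ge2$ consists of disjoint sets $A,V_1,\dots,V_r\subseteq V$ with $|A|=b-r$ and $|V_u|=q$ for all $u$. The sets $V_u$ are its *groups*. Each $z\in V_1\times\dots\times V_r$ defines a *transversal*, namely the $b$-clique $A\cup\{z_1,\dots,z_r\}$.

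Let $(\bar x,\bar y)$ be the average of the incidence vectors of the transversals. Thus $\bar x$ is $1$ on $A$, $1/q$ on the groups and $0$ elsewhere. Let $E^*$ be the set of the $\binom r2q^2$ edges that join different groups.

**Proposition 4.1** *There are constants $\gamma_1,C_1>0$, depending only on the distribution of the weights, with the following property. Fix a frame and a formulation $Q$ of size at most $N$, where $N\ge 2$. With probability at least $1-C_1e^{-\gamma_1(rq)^2}$, there is a vector $d$ supported on $E^*$ such that $(\bar x,\bar y+d)\in Q$ and*
$$c\cdot d\ge\gamma_1r^2\min\Big\{1,\frac{\ln q}{\sqrt{\ln N}}\Big\}.$$

**Proof:** Let $\theta_0\le\frac12$ be a positive absolute constant, to be fixed in Claim 2. Put
$$\ell=\lceil\log_2q\rceil,\qquad\theta=\frac{\theta_0}{\max\{\ell,\sqrt{\ln N}\}},\qquad\delta=\theta\ell,\qquad R=\frac{\delta\sqrt{|E^*|}}{q^{2}},\qquad\gamma_0=10^{-9}.$$
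Give $\ell$ bits to each node of each group, and let the bits of one group form a class. We use the matrix $M$ of Section 3 for these classes.

For a sign vector $\xi$ on the bits, call a node *marked* if all its bits equal $+1$. In each group choose a marked node uniformly at random, or a uniformly random node if none is marked. Let $\varphi_i(\xi)$ be the probability that $i$ is chosen. By symmetry, $\mathbb E\varphi_i=1/q$.

Once the bits of the other nodes are fixed, $\varphi_i$ depends only on whether $i$ is marked. Marking $i$ never decreases it. Marking $i$ increases it by $1-1/q$ if no other node of the group is marked, an event of probability at least $(1-1/q)^{q-1}$. Hence, for every bit $p$ of $i$,
$$\hat\varphi_i(\{p\})\ge2^{-\ell}(1-1/q)^q\ge\frac1{8q}. \tag{5}$$

Define a signed measure on the transversals by
$$\nu(z)=\Lambda_M\Big(\prod_{u=1}^r\varphi_{z_u}\Big).$$
It has total mass one. By (b), it gives mass $1/q$ to the transversals containing any given node of a group. For $e=ij\in E^*$, it gives mass $q^{-2}+D_e$ to the transversals containing $e$, where $D_e=\Lambda_M(\varphi_i\varphi_j)-q^{-2}$. Proposition 3.2 yields
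$$\mathbb ED_e^2\le3\delta^2q^{-4},\qquad\mathbb E\|D\|^2\le3R^2. \tag{6}$$

**Claim 1.** There are functions $\psi_e\in[-1,1]$ of $M$, for $e\in E^*$, which are independent, have mean zero, and satisfy $\mathbb E[\psi\cdot D]\ge\gamma_0R\sqrt{|E^*|}$.

*Proof.* For $e=ij$, let $G_e=\ell^{-1}\sum M_{pp'}$, where $p$ runs over the bits of $i$ and $p'$ over those of $j$. These variables are independent and symmetric, and $\mathbb EG_e^4\le3$.

Sheppard's formula gives $m_{\{p,p'\}}=\frac2\pi\arcsin(\theta)M_{pp'}$. By the orthogonality in (c), and by (5),
$$\mathbb E[G_eD_e]\ge\ell\,\rho^2\,\frac{2\theta}\pi\,\frac1{64q^2}\ge10^{-4}\delta q^{-2}.$$

Let $\psi_e$ be $10^{-4}G_e$ truncated to $[-1,1]$. Then $|G_e-10^4\psi_e|\le\frac14 10^{-4}G_e^2$. By (6) and Cauchy–Schwarz, $\mathbb E[G_e^2|D_e|]\le3\delta q^{-2}$. It follows that
$$\mathbb E[\psi_eD_e]\ge\tfrac14 10^{-8}\delta q^{-2}.$$
Summing over $E^*$ proves the claim.

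**Claim 2.** For a suitable $\theta_0$, there is a vector $d=d(M)$ supported on $E^*$ such that $\sum_ed_e=0$, $(\bar x,\bar y+d)\in Q$, and $\mathbb E\|d-D\|\le\gamma_0R/4$.

*Proof.* Lift each transversal $z$ to a solution of the system that defines $Q$. Let $h_k(z)\ge0$ be the slack of the $k$-th inequality at this solution, and let $z^k$ maximize $h_k$. Scale the inequality so that $h_k(z^k)=1$, unless $h_k$ is identically zero.

Put
$$\eta_k=\Big(\sum_z\nu(z)h_k(z)\Big)_-,\qquad\eta=q\sum_k\eta_k .$$
The sum over $z$ is the value of $\Lambda_M$ on the function $\sum_zh_k(z)\prod_u\varphi_{z_u}$. This function takes values in $[0,1]$ and does not depend on $M$. Proposition 3.1 therefore gives
$$(\mathbb E\eta^2)^{1/2}\le\sqrt2\,qNe^{-1/(64\theta^2)}.$$

Identify each group with $\mathbb Z_q$. For every $k$ and every $t\in\mathbb Z_q$, add mass $\eta_k$ to $\nu$ at the transversal $z^k+(t,\dots,t)$. Then divide by $1+\eta$. The resulting signed measure has total mass one, and the integral of every slack is nonnegative. So the corresponding affine combination of the lifted transversals satisfies all the equations and inequalities, and it projects to a point of $Q$.

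Because all $q$ shifts were used, each node of a group still has mass $1/q$. On transversals, an edge variable outside $E^*$ is constant or equal to a node variable. The point is therefore $(\bar x,\bar y+d)$ with $d$ supported on $E^*$. Also $\sum_ed_e=0$, since all transversals have $\binom b2$ edges.

We have $d=(D+\eta D')/(1+\eta)$, where $\bar y+D'$ is a convex combination of edge vectors of transversals and $D'$ is supported on $E^*$. Each transversal has $\binom r2$ edges in $E^*$, so $\|D'\|\le r$. Using (6) and $\sqrt3R\le r\le2qR/\theta$, we obtain
$$\mathbb E\|d-D\|\le\mathbb E\big[\eta(r+\|D\|)\big]\le2r(\mathbb E\eta^2)^{1/2}\le6q^2N\theta^{-1}e^{-1/(64\theta^2)}R .$$
Finally, $q^2N\le\exp(3\theta_0^2/\theta^2)$ and $\theta\le\theta_0$. The coefficient of $R$ thus tends to zero with $\theta_0$, uniformly in $q$ and $N$. We fix $\theta_0$ so that it is at most $\gamma_0/4$.

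Now put $\lambda=3/\gamma_0$. Let $\mathcal D$ be the set of vectors $d$ supported on $E^*$ with
$$\sum_ed_e=0,\qquad(\bar x,\bar y+d)\in Q,\qquad\|d\|\le\lambda R .$$
This set is compact and convex, contains $0$, and does not depend on $M$. Its support function $H(a)=\max_{d\in\mathcal D}a\cdot d$ is convex and $\lambda R$-Lipschitz. Let $\kappa>0$ be the mean absolute deviation of a weight from its median.

**Claim 3.** $\mathbb EH(c)\ge\frac12\kappa\gamma_0R\sqrt{|E^*|}$.

*Proof.* Let $d^*$ be the projection of $d(M)$ onto the ball of radius $\lambda R$ about $0$. It lies on the segment from $0$ to $d(M)$, so $d^*\in\mathcal D$. Since the projection is 1-Lipschitz,
$$\|d^*-D\|\le\|d-D\|+(\|D\|-\lambda R)_+\le\|d-D\|+\frac{\|D\|^2}{4\lambda R}.$$
By Claim 2 and (6), the right side has mean at most $\gamma_0R/2$. As $\|\psi\|\le\sqrt{|E^*|}$, Claim 1 gives
$$\mathbb EH(\psi)\ge\mathbb E[\psi\cdot d^*]\ge\tfrac12\gamma_0R\sqrt{|E^*|}.$$

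Given $\psi$, draw independent signs $\epsilon_e$ with means $\psi_e$. Unconditionally these are independent uniform signs, and Jensen's inequality gives $\mathbb EH(\epsilon)\ge\mathbb EH(\psi)$.

Next, generate each $c_e$ by applying the quantile function to a uniform variable $u_e\in[0,1]$, and put $\epsilon_e=\operatorname{sgn}(u_e-\frac12)$. These are again independent uniform signs, and $\mathbb E[c_e\mid\epsilon]=\mu+\kappa\epsilon_e$. The function $H$ is unchanged when a constant is added to all coordinates. So Jensen's inequality gives $\mathbb EH(c)\ge\kappa\,\mathbb EH(\epsilon)$, and the claim follows.

We apply Proposition 2.2 with $t=\kappa\gamma_0\sqrt{|E^*|}/(4\lambda)$. Outside an event of probability $C_0e^{-at^2}$,
$$H(c)\ge\tfrac14\kappa\gamma_0R\sqrt{|E^*|}=\tfrac14\kappa\gamma_0\,\delta\binom r2 .$$
Since $|E^*|\ge(rq)^2/4$ and $\delta\ge\theta_0\min\{1,\ln q/\sqrt{\ln N}\}$, the proof is complete. □

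**Theorem 4.1** *There are constants $\gamma,C>0$, depending only on the distribution of the weights, with the following property. Let $2\le b\le n/2$ and $N\ge2$. Let $\mathcal Q$ be a fixed family of at most $e^{\gamma n^2}$ formulations, each of size at most $N$. With probability at least $1-Ce^{-\gamma n^2}$,*
$$\mathrm{LP}(Q)\ge\mathrm{AVG}+\gamma\Delta\qquad\text{for all }Q\in\mathcal Q .$$

**Proof:** Consider all frames with $r=b$ and $q=\lfloor n/b\rfloor$. There are at most $n^n$ of them, and they satisfy $rq\ge n/2$ and $\ln q\ge\frac12\ln(n/b)$.

Take $\gamma=\gamma_1/12$. The conclusion of Proposition 4.1 holds for all these frames and all $Q\in\mathcal Q$, except with probability
$$C_1n^ne^{\gamma n^2-\gamma_1n^2/4}\le Ce^{-\gamma n^2}.$$
By symmetry, the average of $c\cdot\bar y$ over the frames is $\mathrm{AVG}$. So some frame has $c\cdot\bar y\ge\mathrm{AVG}$. In every $Q\in\mathcal Q$, this frame supplies a point of value at least $\mathrm{AVG}+\gamma_1\Delta/2$. □

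For example, there are fewer than $e^{3n}$ inequalities (1) with $|\beta|\le n$. The theorem therefore allows an algorithm to add to a fixed formulation any $\lfloor\gamma n/3\rfloor$ of them, with arbitrary supports, chosen with full knowledge of the weights.

The exponent $n^2$ is best possible when the weights take finitely many values. In that case there are only $e^{O(n^2)}$ instances, and each is solved by the single inequality $c\cdot y\le\mathrm{OPT}$.

### 4.2 Matching Formulations and the Cut Inequalities

The first formulation below enumerates small pieces of a clique. The second uses only the original variables, and its analysis borrows the sine transformation of Krivine [13].

**Theorem 4.2** *Let $2\le b\le n/2$ and $n^{16}\le N\le(n/b)^{16b}$. There are formulations $Q_1$ and $Q_2$ of size at most $N$, independent of the weights, such that with probability at least $1-4/n$:*

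*(i) $\mathrm{LP}(Q_1)\le\mathrm{AVG}+424\,\Delta$;*

*(ii) $\mathrm{LP}(Q_2)\le\mathrm{AVG}+64\,nb/\sqrt{\ln N}$.*

*Moreover, $Q_2$ consists of the basic formulation and cut inequalities.*

**Proof:** The upper bound on $N$ gives
$$\Gamma\le\frac{8b^2\ln(n/b)}{\sqrt{\ln N}}\le\frac{8nb}{\sqrt{\ln N}} .$$
By Lemma 2.1, we may compare the bounds with $\mu\binom b2$ and add $\Gamma$ at the end.

(i) Let $k=\lfloor\ln N/(16\ln(n/b))\rfloor$. Then $1\le k\le b$ and $k\ge\ln N/(32\ln(n/b))$. Divide $V$ into $\lceil b/k\rceil$ parts of at most $2kn/b$ nodes. Let $\mathcal S$ be the family of sets of at most $k$ nodes that lie in one part. Then
$$|\mathcal S|\le n(2en/b)^k\le n(n/b)^{4k}\le nN^{1/4}.$$

Introduce variables $\lambda_{S,S'}\ge0$ for $S,S'\in\mathcal S$, and impose
$$y_{ij}=\sum_{S\ni i,\;S'\ni j}\lambda_{S,S'}\quad\text{for all ordered pairs }i\ne j,\qquad\sum_{S,S'}\lambda_{S,S'}\le\frac{9b^2}{k^2},\qquad y(V)\le\binom b2 .$$
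Every feasible clique is a disjoint union of at most $\lceil b/k\rceil+b/k\le3b/k$ members of $\mathcal S$. Setting $\lambda_{S,S'}=1$ on the ordered pairs of these members, and $0$ elsewhere, satisfies the system. So the system defines a formulation $Q_1$, of size $|\mathcal S|^2+2\le N$.

Let $X_{S,S'}$ be the sum of $c_{ij}-\mu$ over $i\in S$ and $j\in S'$ with $i\ne j$. The squares of its coefficients add up to at most $2k^2$. By Proposition 2.1, all these sums are at most $k\sqrt{8\ln N}$, except with probability $1/N$. Then, on $Q_1$,
$$c\cdot y=\mu\,y(V)+\frac12\sum_{S,S'}\lambda_{S,S'}X_{S,S'}\le\mu\binom b2+\frac{13b^2\sqrt{\ln N}}k\le\mu\binom b2+\frac{416\,b^2\ln(n/b)}{\sqrt{\ln N}} .$$
We also have $\mathrm{LP}(Q_1)-\mathrm{AVG}\le b^2$, because $y\ge0$ and $y(V)\le\binom b2$. This proves (i).

(ii) Now let $k=\lfloor\frac16\ln N\rfloor$. Then $\frac1{12}\ln N\le k<n$ and $1.8k\ge3\ln n$. Divide $V$ into $g=\lceil n/k\rceil\ge2$ parts of at most $k$ nodes. Obtain $Q_2$ from the basic formulation by adding every cut inequality for which $S\cup T$ is the union of two parts. Its size is at most $n^24^k+3n^2\le N$.

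For such a union $W$, define a symmetric matrix $a^W$ on $W$ with zero diagonal. Its entries are $c_{ij}-\mu$ between the two parts and $(c_{ij}-\mu)/(g-1)$ inside a part. By (2), all these matrices have norm at most $10\sqrt k$, except with probability $n^2e^{-1.8k}\le1/n$.

Assume this, and put $L=20\sqrt k$. Since $|\sin u-u|\le|u|^3/6$, the matrix with unit diagonal and off-diagonal entries $-\sin(a^W_{ij}/L)$ is within distance $\frac12+\frac{2k}6(2/L)^3<1$ of the identity. It is therefore the covariance matrix of a centered Gaussian vector. The signs $w_i$ of this vector satisfy
$$\mathbb E[w_iw_j]=-\frac{2a^W_{ij}}{\pi L}.$$

For $S=\{i\in W:w_i=-1\}$ and $T=W\setminus S$, the cut inequality reads $-\sum_{i<j}w_iw_jy_{ij}\le x(S)$. Averaging over $w$ gives
$$\sum_{i<j}a^W_{ij}y_{ij}\le\frac{\pi L}4x(W)\le16\sqrt k\,x(W).$$
We add these inequalities over all $W$. Each node lies in $g-1\le n/k$ of the sets, so
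$$\sum_e(c_e-\mu)y_e\le\frac{16nb}{\sqrt k}\le\frac{56nb}{\sqrt{\ln N}} .$$
Constraints (III) and (IV) imply $y(V)\le\binom b2$, and (ii) follows. □

Theorems 4.1 and 4.2 show that $\Delta$ is the order of the best possible excess of the bound over $\mathrm{AVG}$, throughout the stated range of $N$. If $b\ge\epsilon n$ for a fixed $\epsilon>0$, then $nb/\sqrt{\ln N}=O(\Delta)$. In this regime no other family of valid inequalities, and no choice of additional variables, improves on cut inequalities by more than a constant factor at the same size.

## 5 Branch-and-Cut Results

### Tree Inequalities

Root a tree $T$ at any node $o$, and let $u(v)$ be the parent of a node $v\ne o$. Then
$$\omega_T(x,y)=x_o-\sum_{v\ne o}\big(x_{u(v)}-y_{u(v)v}\big). \tag{7}$$
In particular, (I) implies $\omega_T\le x_o\le1$. This limits the effect of large trees, whether or not the weights are random.

**Proposition 5.1** *Let $Q$ be a formulation that satisfies (I), and let $s\ge2n/b$. Let $Q'$ be obtained from $Q$ by adding tree or block-tree inequalities in which every tree has at least $s$ edges. Then, for every weight vector,*
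$$\mathrm{LP}(Q')-\mathrm{AVG}\ge\Big(1-\frac{2n}{bs}\Big)\big(\mathrm{LP}(Q)-\mathrm{AVG}\big).$$

**Proof:** The average of all $b$-cliques has value $\mathrm{AVG}$ and satisfies
$$x_i-y_{ij}=\frac bn\cdot\frac{n-b}{n-1}\ge\frac b{2n}.$$
By (7), it has $\omega_T\le1-bs/(2n)$ for every tree with at least $s$ edges. Give this point weight $2n/(bs)$, and give the remaining weight to an optimal point of $Q$. The combination lies in $Q$ and has $\omega_T\le0$ for all these trees. So it lies in $Q'$. □

For $s=b=n/2$, the whole family of tree inequalities removes at most a fraction $8/n$ of the excess. This agrees with the disappointing results reported for them in [14].

### Enumeration

We consider two types of *enumeration*. Both may depend on the weights in an arbitrary way.

* **Node disjunctions.** The *leaves* are convex sets $K\subseteq\mathbb R^V$ that together contain the node vectors of all feasible cliques. The bound of a leaf under $Q$ is $\sup\{c\cdot y:(x,y)\in Q,\ x\in K\}$. This includes every tree that branches on disjunctions "$w\cdot x\le k$ or $w\cdot x\ge k+1$" with integral $w$ and $k$.
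* **Single variables.** Each inner node of a binary tree fixes one variable $x_i$ or $y_{ij}$ to $0$ or to $1$. The bound of a leaf under $Q$ is the supremum of $c\cdot y$ over the points of $Q$ that obey its fixings.

To prove optimality, an algorithm must bring the bound of every leaf down to $\mathrm{OPT}$.

**Theorem 5.1** *There are constants $\gamma,C>0$, depending only on the distribution of the weights, with the following property. Let $C\ln n\le b\le n/2$ and $2\le N\le(n/b)^{\gamma b}$. Let $\mathcal Q$ be a fixed family of at most $e^{\gamma nb}$ formulations, each of size at most $N$. With probability at least $1-3/n$, every enumeration of either type with fewer than $(n/b)^{b/16}$ leaves has a leaf whose bound is at least*
$$\mathrm{OPT}+\gamma\Delta$$
*under every $Q\in\mathcal Q$.*

*If also $b\ge26n^{1/3}$ and the members of $\mathcal Q$ satisfy (I), this remains true after all tree inequalities are added to them.*

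**Proof:** Taking $C$ large, we may assume that $b$ is large. We use the frames with
$$r=\lfloor b/8\rfloor\ge b/16,\qquad q=\big\lceil\sqrt{n/b}\,\big\rceil .$$
Such a frame has $rq\ge\sqrt{nb}/16$. It occupies $\sigma n=b+r(q-1)$ nodes, where
$$\sigma\le\frac bn+\frac18\sqrt{\frac bn}\le\min\Big\{0.6,\sqrt{\frac bn}\Big\}.$$

There are at most $b^n$ of these frames. For small $\gamma$ and large $C$, the conclusion of Proposition 4.1 holds for all of them and all $Q\in\mathcal Q$, except with probability
$$C_1b^ne^{\gamma nb-\gamma_1nb/256}\le1/n .$$
Assume this and the conclusion of Lemma 2.1. Call $(\bar x,\bar y+d/2)\in Q$ the *point of the frame* in $Q$.

**Claim 1.** The point of every frame has value at least $\mathrm{OPT}+\gamma\Delta$.

*Proof.* The vector $\bar y$ is an average of $b$-cliques, so $c\cdot\bar y\ge\mathrm{OPT}-2\Gamma$. Proposition 4.1 gives $c\cdot d/2\ge\gamma_1\Delta/1024$. Finally,
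$$\frac\Gamma\Delta=2\max\Bigg\{\sqrt{\frac{\ln(n/b)}b},\sqrt{\frac{\ln N}{b\ln(n/b)}}\Bigg\}\le2\max\{C^{-1/2},\gamma^{1/2}\}.$$
The claim follows for small $\gamma$ and large $C$.

**Claim 2.** Under the additional hypotheses, the point of every frame satisfies all tree inequalities.

*Proof.* If a tree has a node outside the frame, root it there. Then (7) gives $\omega_T\le0$.

Otherwise the tree, which has $b+1$ nodes, has at least $r$ nonroot nodes in the groups. Each such node $v$ satisfies $\bar x_{u(v)}-\bar y_{u(v)v}\ge1/(2q)$. The hypothesis $b\ge26n^{1/3}$ gives $r\ge4q$, so $\omega_T(\bar x,\bar y)\le-1$. As $\omega_T(\bar x,\bar y+d)\le1$, the midpoint has $\omega_T\le0$.

It remains to find a leaf that admits, for each $Q$, a convex combination of points of frames.

**Claim 3.** Such a leaf exists for node disjunctions.

*Proof.* Let $L$ be the number of leaves. Some leaf $K$ contains at least a fraction $1/L$ of the node vectors of the $b$-cliques. Let $x^*\in K$ be the average of these vectors. We show that $x^*(W)\le7b/8$ for every set $W$ of $\sigma n$ nodes.

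Draw a uniform $b$-set $U$ one node at a time. Any $j$ specified draws all fall in $W$ with probability at most $\sigma^j$. Expanding the product over the draws gives
$$\mathbb E\,\sigma^{-|U\cap W|}\le\big(1+(\sigma^{-1}-1)\sigma\big)^b=(2-\sigma)^b\le\sigma^{-3b/4}.$$
The last step holds because $\sigma^{3/4}(2-\sigma)$ increases on $(0,0.6]$ and is less than one at $0.6$. Jensen's inequality, applied to the cliques of the leaf, now gives
$$\sigma^{-x^*(W)}\le L\,\sigma^{-3b/4}.$$
If $x^*(W)>7b/8$, then $L\ge\sigma^{-b/8}\ge(n/b)^{b/16}$, which is excluded.

Hence the sum of the $j$ largest entries of $x^*$ is at most $\min\{j,b-r\}$ for $j\le\sigma n$, and at most $b$ for all $j$. These sums do not exceed the corresponding sums for the vector $\bar x$ of a frame, and both vectors have total $b$. By Rado's theorem [19], these conditions imply that $x^*$ is a convex combination of coordinate permutations of $\bar x$.

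Each permutation is the node vector of a frame. The same combination of the points of these frames lies in $Q$ and has node part $x^*\in K$.

**Claim 4.** Such a leaf exists for single variables.

*Proof.* Let $m=\lfloor0.4n\rfloor$. Each binary string of length $m$ with $r$ ones defines a walk down the tree. The walk keeps disjoint node sets $A'$ and $Z$, initially empty, which hold the nodes set to one and to zero.

If all nodes of the branching variable lie in $A'$, the walk takes branch 1. If one of them lies in $Z$, it takes branch 0. Otherwise it reads the next symbol and takes that branch. On a 1, it adds the nodes of the variable to $A'$. On a 0, it adds to $Z$ one node of the variable that is not in $A'$. The walk stops at a leaf, or when it needs a symbol and none is left.

Suppose that no walk reaches a leaf. Then different strings lead into disjoint subtrees. The number of leaves is thus at least $\binom mr\ge(m/r)^r\ge(n/b)^{b/16}$, which is excluded.

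So some walk reaches a leaf, with $|A'|\le2r\le b-r$ and $|Z|\le m\le n-\sigma n$. Choose a frame that avoids $Z$ and has $A\supseteq A'$. Its point equals one on the nodes and edges inside $A'$. It equals zero on the nodes of $Z$ and on the edges that meet $Z$. It therefore obeys every fixing of the leaf.

Claims 1 to 4 prove the theorem. □

The four cutting strategies compared in [14] use tree inequalities and $O(n^5)$ inequalities on at most five nodes, and they branch on single variables. Theorem 5.1 applies to all four, even with exact separation. For $b=\lfloor n/2\rfloor$, with probability tending to one, each leaves a gap of $\Omega(n^2/\sqrt{\ln n})$ until the tree has at least $2^{b/16}$ leaves. By comparison, $\mathrm{OPT}-\mathrm{AVG}=O(n^{3/2})$.

## 6 Conclusions

For the random instances of Section 2 and $n^{16}\le N\le(n/b)^{16b}$, the best formulation of size $N$ has excess of order $b^2\min\{1,\ln(n/b)/\sqrt{\ln N}\}$ over the average clique. When $b$ is proportional to $n$, cut inequalities attain this order. This supports the emphasis placed on the family (1) in [14].

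Cutting and branching behave differently on these instances. Once $\ln N$ exceeds $\ln^2(n/b)$, well-chosen inequalities reduce the excess steadily, in proportion to $1/\sqrt{\ln N}$. Under the hypotheses of Theorem 5.1, branching does not change the order of the gap until the number of leaves is a fixed power of the number of cliques.

The results are asymptotic, and their constants are too poor to predict behavior at $n=48$. They concern globally valid inequalities, and they do not cover general disjunctions on the edge variables. The complete family (1) is also too large for Theorem 5.1, although a selection of $\epsilon b$ of its members with $|\beta|\le n$ at each leaf is covered for a small constant $\epsilon>0$. Extending the branching bound to that whole family, or to general disjunctions on the edge variables, remains to be done.
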